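\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cost}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}

\title{On the critical moment of the Brenier plan between a planar point process and its mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Butez, Dallaporta and Garc\'ia-Zelada bound, for every $p\geq1$, the $p$-Wasserstein distance between a random measure on a square and its mean, assuming moment bounds on the counting statistics and a mean density between two constants $a$ and $A$. We ask whether the plan that is optimal for the quadratic cost obeys the same bounds. For $a<A$, we prove that its $p$-cost is at most a constant times the optimal $p$-cost, uniformly over measurable source densities in $[a,A]$ and over all targets, if and only if $|1-2/p|<\sqrt{a/A}$. For $p\geq2$, their theorem therefore extends to this plan exactly when $p<2\sqrt A/(\sqrt A-\sqrt a)$. For each larger $p$ we construct hyperuniform Hermitian determinantal point processes for which all the optimal costs are linear in the number of points, while the $p$-cost of the quadratic plan is larger by a power of that number.
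\end{abstract}

\section{Introduction}

Since the work of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, it has been known that $N$ independent uniform points in a square of area $N$ must travel a distance of order $\sqrt{\log N}$ on average to be spread out evenly. A mild quantitative form of hyperuniformity removes the logarithm. This was proved for the quadratic cost and stationary processes in \cite{HL,LRY}, and for every power cost by Butez, Dallaporta and Garc\'ia-Zelada \cite{BDG}. Their conclusion reads
\begin{equation}\label{eq:linear}
\E[W_p^p(\mu_N,\overline\mu_N)]\leq C_pN,
\end{equation}
where $\overline\mu_N$ is the mean of $\mu_N$, normalized to have the same mass. Two features distinguish this result. The exponent $p$ is arbitrary, and for Hermitian determinantal processes a single variance bound gives all exponents. Moreover, the mean needs no regularity: its density only has to lie between two positive constants $a$ and $A$.

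The bound \eqref{eq:linear} says that some plan has small $p$-th moment. There is, however, a canonical plan between $\overline\mu_N$ and $\mu_N$, the one that minimizes the quadratic cost. We call it the Brenier plan. For a point process it divides the square into convex cells of equal $\overline\mu_N$-mass, one for each point. Does it also satisfy \eqref{eq:linear}?

Moments of optimal plans have mostly been studied for the uniform density, through a large-scale regularity theory \cite{GHO}. Recently Goldman, Koch and Trevisan \cite{GKT} bounded all moments of the optimal matching of independent uniform points in dimension at least three, up to logarithmic factors. Clozeau and Mattesini \cite{CM} approximate the planar matching in a quadratic sense for densities that are bounded above and below and have some fractional Sobolev regularity.

In this paper, we show that under the hypotheses of \cite{BDG} the answer depends on the contrast $A/a$, and we find the exact threshold. Put
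\[
K=\sqrt{A/a},\qquad p_-=\frac{2K}{K+1},\qquad p_+=\frac{2K}{K-1}.
\]
For $a<A$, the Brenier plan is optimal up to a uniform constant for the cost $|x-y|^p$ exactly when $p_-<p<p_+$. For instance, if $A=4a$ the range is $4/3<p<4$. For every $p>p_+$, the bound \eqref{eq:linear} fails for the Brenier plan by a power of $N$, for suitable determinantal processes that satisfy the hypotheses of \cite{BDG} for all exponents.

The numbers $p_\pm$ are the critical exponents for planar linear elliptic equations with measurable coefficients, which come from Astala's theorem \cite{Astala,LN}. One cannot reach them by linearizing the transport problem, because the density may oscillate on scales much shorter than the displacement. Our main observation is that no linearization is needed. Written as a function of the midpoint of each transport segment, the displacement solves an \emph{exact} linear equation whose coefficients lie between the same constants $a$ and $A$.

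Section \ref{sec:background} recalls the results that we use, and Section \ref{sec:results} states ours. Section \ref{sec:comments} discusses earlier work and what is left open. The upper bounds are proved in Section \ref{sec:upper} and the examples are built in Section \ref{sec:lower}.

\section{Background}\label{sec:background}

\subsection{Wasserstein distance and Brenier plans}

We identify a density with the measure it defines. For a coupling $\pi$ of two finite measures $\nu,\mu$ of equal mass on a square, let
\[
\cost_p(\pi)=\int|x-y|^p\dd\pi(x,y),\qquad W_p^p(\nu,\mu)=\min_\pi\cost_p(\pi).
\]
A \emph{Brenier plan} is a minimizer of $\cost_2$. Its support is cyclically monotone. If $\nu$ has a density, the plan is unique and is induced by a map $x\mapsto x+\nabla u(x)$ with $u$ Lipschitz; see \cite[Chapter 2]{Villani}.

We write $q$ for the exponent conjugate to $p$, and $\nabla^\perp\psi=(\partial_2\psi,-\partial_1\psi)$. The exponents $p_-$ and $p_+$ are conjugate, and $p_-<p<p_+$ is equivalent to $|1-2/p|<\sqrt{a/A}$. If $a=A$ we set $p_+=\infty$.

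\subsection{Random measures and hyperuniformity}

Let $\mu_N$ be a random measure on $Q_N=[0,\sqrt N]^2$, with $N\geq1$. The hypotheses of \cite{BDG} are the following.
\begin{itemize}
\item[(H1)] For a monotone function $g:[1,N]\to(0,\infty)$ and all squares $B\subset Q_N$ with $|B|\geq1$,
\[\E\big[|\mu_N(B)-\E[\mu_N(B)]|^p\big]\leq|B|^{p/2}g(|B|)^p.\]
\item[(H2)] The measure $\E[\mu_N]$ has a density with values in $[a,A]$.
\end{itemize}
Let $M_N=\mu_N(Q_N)$ and $\overline\mu_N=\frac{M_N}{\E[M_N]}\E[\mu_N]$. By \cite[Theorem 2]{BDG}, these hypotheses imply
\begin{equation}\label{eq:BDG}
\E[W_p^p(\mu_N,\overline\mu_N)]\leq C(p,a,A)\,N\,G^p,\qquad G=1+g(1)+g(N)+\int_1^Ng(y)\frac{\mathrm dy}{y}.
\end{equation}
We write $\pi_N$ for the Brenier plan from $\overline\mu_N$ to $\mu_N$.

Hyperuniformity of type III corresponds to the bound
\begin{equation}\label{eq:III}
\Var(\mu_N(B))\leq\gamma|B|^{1-\varepsilon}\quad\text{for all squares }B\subset Q_N\text{ with }|B|\geq1,
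\end{equation}
with $\gamma>0$ and $\varepsilon\in(0,1)$ independent of $N$. If $\mu_N$ is a Hermitian determinantal process, \eqref{eq:III} implies (H1) for every $p$, with $g(y)=C(p,\gamma)y^{-\varepsilon/2}$ \cite[Proposition 7]{BDG}. Together with (H2), it then gives \eqref{eq:linear} for every $p$.

\subsection{The Beltrami operator}

Let $0\leq k<1$ and $1+k<p<1+1/k$, and let $\mathcal S$ be the Beurling transform. Astala, Iwaniec and Saksman \cite{AIS} proved that $I-\alpha\mathcal S$ is invertible on $L^p(\mathbb C)$ whenever $\|\alpha\|_\infty\leq k$. We use this in the form
\begin{equation}\label{eq:AIS}
\|Df\|_p\leq C(k,p)\,\big\|(|\partial_{\bar z}f|-k|\partial_zf|)_+\big\|_p
\end{equation}
for compactly supported $f\in W^{1,p}(\mathbb C,\mathbb C)$. To obtain it, write $\partial_{\bar z}f=\alpha\partial_zf+h$ with $|\alpha|\leq k$ and $|h|=(|\partial_{\bar z}f|-k|\partial_zf|)_+$, and use $\partial_zf=\mathcal S\partial_{\bar z}f$. The constant does not depend on $\alpha$: otherwise, translating a sequence of counterexamples to disjoint supports would give a single $\alpha$ for which invertibility fails. For $k=(K-1)/(K+1)$, the admissible range is $p_-<p<p_+$.

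\section{Results}\label{sec:results}

We start with a deterministic statement. Both measures in it may be singular.

\begin{theorem}\label{thm:main}
Let $0<a\leq A$ and $1\leq p<\infty$.
\begin{enumerate}
\item Suppose that $p_-<p<p_+$. There is a constant $C$, depending only on $p$ and $A/a$, with the following property. Let $Q$ be a square, let $\rho:Q\to[a,A]$ be measurable, and let $\nu,\mu$ be measures on $Q$ with the same mass as $\rho$. Then every Brenier plan $\pi$ between $\nu$ and $\mu$ satisfies
\[
\cost_p(\pi)\leq C\big(W_p^p(\nu,\rho)+W_p^p(\mu,\rho)\big).
\]
\item If $a<A$ and $p\notin(p_-,p_+)$, there is no such constant, even for $\nu=\rho$.
\end{enumerate}
\end{theorem}

For $\nu=\rho$, the first part says that $W_p^p(\rho,\mu)\leq\cost_p(\pi)\leq CW_p^p(\rho,\mu)$. The version with two measures applies to matchings. For example, take two configurations of $n$ points, each at $W_\infty$-distance at most $R$ from $\rho$. Their least-squares matching has $p$-cost at most $2CR^pn$ for $p_-<p<p_+$.

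The next theorem determines, for $p\geq2$, when the Wasserstein cost in \eqref{eq:BDG} can be replaced by the cost of the Brenier plan.

\begin{theorem}\label{thm:random}
Let $0<a<A$.
\begin{enumerate}
\item If $p_-<p<p_+$, there is $C=C(p,a,A)$ such that every random measure satisfying \emph{(H1)} and \emph{(H2)} obeys $\E[\cost_p(\pi_N)]\leq CNG^p$.
\item If $p_+\leq p<\infty$, there is no such constant.
\end{enumerate}
\end{theorem}

\subsection*{The case of determinantal point processes}

The examples for Theorem \ref{thm:random} are random densities, with an increasing function $g$. Beyond the critical exponent, the failure also occurs for determinantal point processes with $g$ decaying like a power, and it is polynomial.

\begin{theorem}\label{thm:DPP}
Let $0<a<A$.
\begin{enumerate}
\item If $1\leq p<p_+$, every Hermitian determinantal point process satisfying \emph{(H2)} and \eqref{eq:III} obeys $\E[\cost_p(\pi_N)]\leq C(p,a,A,\gamma,\varepsilon)N$.
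\item If $p_+<p<\infty$, there are $\varepsilon,\gamma,c>0$ such that, for every large $N$, some Hermitian determinantal point process $\mu_N$ on $Q_N$ satisfies \emph{(H2)}, \eqref{eq:III} and
\[
\E[\cost_p(\pi_N)]\geq cN^{1+p\varepsilon/2}.
\]
For these processes, $\E[W_r^r(\mu_N,\overline\mu_N)]\leq C_rN$ for every $r\in[1,\infty)$.
\end{enumerate}
\end{theorem}

The processes in the second part are elementary. We cut the square into cells of equal mass and bounded diameter, draw one point in each cell, and delete each point with probability of order $N^{-\varepsilon}$. The work lies in the choice of the mean density, which depends on $N$.

\section{Related results and comments}\label{sec:comments}

The results of \cite{BDG,HL,LRY}, and the extension of \cite{BDG} to manifolds in \cite{GA}, concern the minimal cost. We do not know of an earlier bound for $\cost_p$ of the Brenier plan in terms of $W_p$ for merely measurable densities, nor of an earlier example like Theorem \ref{thm:DPP}.

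The linear theory behind the exponents is not ours. Meyers \cite{Meyers} proved gradient estimates for $\dv(\rho\nabla u)=\dv F$ for $p$ near $2$, and \cite{CM} applies them to the linearized matching problem. The sharp planar range is due to \cite{Astala,LN,AIS}. That it cannot be enlarged for scalar coefficients was conjectured by Milton and proved by Faraco \cite{Faraco} and by Astala, Faraco and Sz\'ekelyhidi \cite{AFS}, using laminates. We need a version of their examples in which the smallest scale is polynomial in the error. We therefore rebuild them from the classical coated confocal ellipses, for which see \cite[Chapter 7]{Milton}.

Midpoint coordinates for monotone maps go back to Minty \cite{Minty}; see also \cite{AA}. When $\nu=\mu=\rho$ is constant, the local form of Lemma \ref{lem:equation} is the classical transformation of $\det D^2\Phi=1$ into Laplace's equation, as in \cite{Jorgens}. Lemma \ref{lem:tube} is close in spirit to the estimates on almost singular sets of convex functions in \cite{CDM}.

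Several cases are not settled here. We do not treat $p\leq p_-$ in Theorem \ref{thm:random}, or $p=p_+$ in Theorem \ref{thm:DPP}. In the second part of Theorem \ref{thm:DPP} the exponent $\varepsilon$ is small and depends on $p$, so the threshold for a prescribed $\varepsilon$, such as type I, may be larger than $p_+$. Finally, we work only in the plane. Both \eqref{eq:AIS} and the exact ellipticity constants in Lemma \ref{lem:equation} are two-dimensional.

\section{Proofs of the upper bounds}\label{sec:upper}

\subsection{Proof of the first part of Theorem \ref{thm:main}}

The inequality is invariant under dilations and under multiplication of all the measures by a constant. We may thus assume that $Q=[0,1]^2$, $a=1/K$ and $A=K$. Constants in this section depend only on $p$ and $K$. The plan is to find a linear equation for the displacement, to bound its right-hand side by the two Wasserstein distances and a small multiple of the displacement, and to apply \eqref{eq:AIS}.

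\medskip\noindent
\textbf{Step 1 -- Midpoint coordinates:}
By Rockafellar's construction, the support of $\pi$ lies in the subdifferential of a finite convex function $\Phi$ on $\R^2$ which is a supremum of affine functions with slopes in $Q$. All subgradients of $\Phi$ then belong to $Q$. Let $\Phi_Q$ be equal to $\Phi$ on $Q$ and to $+\infty$ elsewhere. By Moreau's decomposition, for each $z$ there is a unique pair $(X(z),Y(z))$ such that
\[
Y(z)\in\partial\Phi_Q(X(z)),\qquad X(z)+Y(z)=2z,
\]
and both $X$ and $Y$ are Lipschitz gradients of convex functions. Hence $DX$ and $DY$ are symmetric and nonnegative, with sum $2I$. The displacement
\[
v=Y-X=2(Y-\mathrm{id})=2(\mathrm{id}-X)
\]
is therefore a $2$-Lipschitz gradient, say $v=\nabla\phi$.

We claim that $Y(z)\in Q$ for $z\in Q$. Indeed $Y(z)=y+n$, where $y\in Q$ and $n$ is in the normal cone of $Q$ at $X(z)$. If $0<X_i<1$, then $Y_i=y_i$. If $X_i=0$, then $0\leq2z_i=Y_i\leq y_i$. If $X_i=1$, then $y_i\leq Y_i=2z_i-1\leq1$. This proves the claim. As $z$ is the midpoint of two points of $Q$, the field $v$ is tangent to each side of $Q$.

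The maps $X,Y:Q\to Q$ are onto. For $X$, given $x\in Q$, pick $y\in\partial\Phi(x)$ and take $z=(x+y)/2$. For $Y$, given $y\in Q$, let $x$ maximize $x\cdot y-\Phi(x)$ on $Q$ and do the same. Since $\Phi$ and the Legendre transform of $\Phi_Q$ are differentiable almost everywhere, almost every point has a single preimage under $X$ and under $Y$. The area formula gives
\[
\eta_0:=(X^{-1})_\#\rho=\rho(X)\det DX\dd z,\qquad \eta_1:=(Y^{-1})_\#\rho=\rho(Y)\det DY\dd z.
\]
Both densities are at most $4K$. Finally, let $\eta$ be the image of $\pi$ under $(x,y)\mapsto(x+y)/2$. Then $\pi=(X,Y)_\#\eta$, and so
\begin{equation}\label{eq:eta}
X_\#\eta=\nu,\qquad Y_\#\eta=\mu,\qquad\cost_p(\pi)=\int|v|^p\dd\eta.
\end{equation}

\medskip\noindent
\textbf{Step 2 -- An exact linear equation:}

\begin{lemma}\label{lem:equation}
There is a measurable field $\sigma$ of symmetric matrices with $aI\leq\sigma\leq AI$ such that, for every $\zeta\in C^1(Q)$,
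\begin{equation}\label{eq:exact}
\int_Q\sigma\nabla\phi\cdot\nabla\zeta\dd z=\int\zeta\dd\eta_0-\int\zeta\dd\eta_1.
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $\rho$ is smooth on $\R^2$. For $t\in[0,1]$ let $Z_t=(1-t)X+tY=\mathrm{id}+(t-\frac12)v$, and define
\[
\sigma=\int_0^1\rho(Z_t)\adj(DZ_t)\dd t,
\]
where $\adj$ is the adjugate matrix. On $2\times2$ matrices the adjugate is linear, and it preserves symmetry and nonnegativity. Since $DZ_t\geq0$ and $\int_0^1DZ_t\dd t=I$, we get $aI\leq\sigma\leq AI$.

If $\phi$ is smooth, Piola's identity gives
\[
\partial_t\big[\rho(Z_t)\det DZ_t\big]=\dv\big[\rho(Z_t)\adj(DZ_t)\,v\big].
\]
The field on the right has no flux through $\partial Q$. Indeed, on a vertical side we have $v_1=0$ and $\partial_2(Z_t)_1=0$, so that
\[(\adj(DZ_t)v)_1=\partial_2(Z_t)_2\,v_1-\partial_2(Z_t)_1\,v_2=0.\]
Horizontal sides are similar. Multiplying by $\zeta$ and integrating in $z$ and $t$ gives \eqref{eq:exact}.

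For our $\phi$, the even reflection across the sides of $Q$ is $C^{1,1}$, because $v$ is tangent to them. Mollifying it with a radial kernel preserves the tangency. The gradients converge uniformly and the Hessians converge boundedly almost everywhere, so the identity passes to the limit.

For measurable $\rho$, take smooth $\rho_n$ with values in $[a,A]$ which converge to $\rho$ almost everywhere, keeping $X$ and $Y$ fixed. The right-hand side of \eqref{eq:exact} is $\int_Q(\zeta\circ X^{-1}-\zeta\circ Y^{-1})\rho_n$, which converges. Let $\sigma$ be a weak-$*$ limit point of the corresponding $\sigma_n$.
\end{proof}

\medskip\noindent
\textbf{Step 3 -- Comparison between $\eta$, $\eta_0$ and $\eta_1$:}
The measures $Y_\#\eta=\mu$ and $Y_\#\eta_1=\rho$ are at distance $W_p(\mu,\rho)$. The map $Y$ may almost collapse long segments, so $\eta$ and $\eta_1$ could be much farther apart. The next lemma shows that this affects little mass.

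\begin{lemma}\label{lem:tube}
For $0<\delta\leq1/48$,
\[
W_p^p(\eta,\eta_1)\leq C\delta\int_Q|v|^p\dd z+\delta^{-2p}W_p^p(\mu,\rho).
\]
The same holds with $(\eta_0,\nu)$ in place of $(\eta_1,\mu)$.
\end{lemma}

\begin{proof}
By \eqref{eq:eta} and the gluing lemma, there is a coupling $\Pi$ of $\eta$ and $\eta_1$ with
\[\int|Y(z)-Y(z')|^p\dd\Pi(z,z')=W_p^p(\mu,\rho).\]
The pairs with $|Y(z)-Y(z')|\geq\delta^2|z-z'|$ contribute at most $\delta^{-2p}W_p^p(\mu,\rho)$ to $\cost_p(\Pi)$. For $t\in2^{\mathbb Z}$, let $\mathcal B_t$ be the set of the other pairs for which $t\leq|z-z'|<2t$.

Fix $(z,z')\in\mathcal B_t$ and put $y'=Y(z')$. For $w$ on the segment $[z',z]$,
\[
|Y(w)-y'|^2\leq2(Y(w)-y')\cdot(w-z')\leq2(Y(z)-y')\cdot(z-z')\leq8\delta^2t^2.
\]
The first inequality expresses that $Y-\mathrm{id}$ is $1$-Lipschitz, and the second follows from the monotonicity of $Y$. The segment has length at least $t$, so it contains a subsegment of length $t/4$ at distance at least $t/4$ from $y'$. Let $V$ be the set of points of $Q$ within distance $\delta t$ of this subsegment. Then $|V|\geq c\delta t^2$. Since $Y$ is $2$-Lipschitz, every $w\in V$ satisfies
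\[
|Y(w)-y'|\leq5\delta t,\qquad|v(w)|=2|Y(w)-w|\geq t/2-12\delta t\geq t/4.
\]
Let $\tau_t$ be the image under $Y$ of the Lebesgue measure on $\{w\in Q:|v(w)|\geq t/4\}$. We have shown that the closed disc $D(y',5\delta t)$ has $\tau_t$-measure at least $c\delta t^2$. Under $\Pi$, the point $y'$ is distributed according to $\rho\leq K$. By Markov's inequality and Fubini's theorem,
\[
\Pi(\mathcal B_t)\leq\frac{K}{c\delta t^2}\int_{\R^2}\tau_t\big(D(y',5\delta t)\big)\dd y'\leq C\delta\,\big|\{w\in Q:|v(w)|\geq t/4\}\big|.
\]
Multiply by $(2t)^p$ and sum over $t\in2^{\mathbb Z}$. The proof for $X$ is identical.
\end{proof}

\medskip\noindent
\textbf{Step 4 -- The elliptic estimate:}
Let $\zeta\in C^1(Q)$ and let $\mathcal M$ be the Hardy--Littlewood maximal function of $|\nabla\zeta|1_Q$. We have the standard pointwise bound $|\zeta(z)-\zeta(z')|\leq C|z-z'|(\mathcal M(z)+\mathcal M(z'))$; see \cite{Hajlasz}. Integrate it against a $W_p$-optimal coupling of $\eta_0$ and $\eta_1$. Since these measures have bounded densities, H\"older's inequality and the maximal theorem give
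\[
\Big|\int\zeta\dd(\eta_0-\eta_1)\Big|\leq CW_p(\eta_0,\eta_1)\|\nabla\zeta\|_{L^q(Q)}.
\]
By the Hahn--Banach theorem and Lemma \ref{lem:equation}, there is a vector field $F$ with $\|F\|_{L^p(Q)}\leq CW_p(\eta_0,\eta_1)$ such that $\sigma\nabla\phi-F$ is orthogonal to all gradients of functions in $C^1(Q)$. Extended by zero, this field is divergence free in $\R^2$. Hence $\sigma\nabla\phi-F=\nabla^\perp\psi$ for some $\psi\in W_0^{1,p}(Q)$.

Put $f=\phi+i\psi$ and $k=(K-1)/(K+1)$. Then
\[2|\partial_{\bar z}f|=|\nabla\phi-\nabla^\perp\psi|,\qquad2|\partial_zf|=|\nabla\phi+\nabla^\perp\psi|.\]
The eigenvalues of $\sigma$ lie in $[1/K,K]$, so $|(I-\sigma)\xi|\leq k|(I+\sigma)\xi|$ for all $\xi\in\R^2$. It follows that $(|\partial_{\bar z}f|-k|\partial_zf|)_+\leq|F|$.

Reflect $\phi$ evenly and $\psi$ oddly across the sides of $Q$. This gives a periodic function in $W^{1,p}_{\mathrm{loc}}$ and preserves $|\partial_{\bar z}f|$ and $|\partial_zf|$. Apply \eqref{eq:AIS} to $\chi(\cdot/R)f$ for a fixed cutoff $\chi$, divide by $R^{2/p}$ and let $R\to\infty$. We obtain
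\[
\|v\|_{L^p(Q)}\leq C\|F\|_{L^p(Q)}\leq CW_p(\eta_0,\eta_1).
\]

\medskip\noindent
\textbf{Step 5 -- Conclusion:}
Write $W=W_p(\nu,\rho)+W_p(\mu,\rho)$. The triangle inequality and Lemma \ref{lem:tube} give
\[
\|v\|_{L^p(Q)}\leq C\delta^{1/p}\|v\|_{L^p(Q)}+C\delta^{-2}W.
\]
As $v$ is bounded, a small enough choice of $\delta$ yields $\|v\|_{L^p(Q)}\leq CW$. Lemma \ref{lem:tube} then gives $W_p(\eta,\eta_1)\leq CW$. Since $v$ is $2$-Lipschitz and $\eta_1$ has a bounded density,
\[
\cost_p(\pi)^{1/p}=\|v\|_{L^p(\eta)}\leq\|v\|_{L^p(\eta_1)}+2W_p(\eta,\eta_1)\leq CW.
\]
This completes the proof.

\subsection{Proof of the first parts of Theorems \ref{thm:random} and \ref{thm:DPP}}

If $M_N>0$, the density of $\overline\mu_N$ lies between two constants whose ratio is $A/a$. For $p_-<p<p_+$, Theorem \ref{thm:main} gives $\cost_p(\pi_N)\leq CW_p^p(\mu_N,\overline\mu_N)$ with a deterministic constant, and this is trivial if $M_N=0$. Taking expectations and using \eqref{eq:BDG} proves the first part of Theorem \ref{thm:random}. It also proves the first part of Theorem \ref{thm:DPP} for $2\leq p<p_+$. For $p<2$, use $\cost_p(\pi_N)\leq M_N+\cost_2(\pi_N)$.

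\section{Proofs of the lower bounds}\label{sec:lower}

We now assume $K>1$, and $Q$ is a unit square. We build densities with values in $[1/K,K]$. Multiplying by $\sqrt{aA}$ gives densities with values in $[a,A]$.

\subsection{Iterated coated ellipses}

We say that a pair of functions $(\zeta,\psi)$ is \emph{in state} $(E,J)\in\R^2$ on an open set if $\nabla\zeta=(E,0)$ and $\nabla^\perp\psi=(J,0)$ there. Let $S(E,J)=(J,E)$. The following lemma has two versions, one for each choice of the sign $\pm$.

\begin{lemma}\label{lem:coating}
Fix a sign and $0<s<1/p_+$. There are $\ell\in(0,1)$, $\lambda>1$ and $m\in(1/K,K)$ with
\begin{equation}\label{eq:rate}
\Big|\frac{\log\lambda}{\ell}-\frac1{p_\pm}\Big|\leq s
\end{equation}
for which the following holds. Let $(\zeta_0,\psi_0)$ be Lipschitz and in state $\xi=(1,\pm m)$ on a bounded open convex set $U$. For each $n\geq1$ there are a Lipschitz pair $(\zeta_n,\psi_n)$, equal to $(\zeta_0,\psi_0)$ outside $U$, and an open set $U_n\subset U$ with $|U_n|=e^{-n\ell}|U|$, such that:
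\begin{enumerate}
\item[(a)] The pair is in state $(\pm\lambda)^nS^n\xi$ on $U_n$. Almost everywhere on $U\setminus U_n$, we have $\rho_n\nabla\zeta_n=\nabla^\perp\psi_n$ for a function $\rho_n$ with values in $\{1/K,K\}$.
\item[(b)] Up to a null set, $U$ is a disjoint union of open pieces $P$, each homothetic to one of finitely many fixed smooth domains. On each piece, $|\nabla\zeta_n|\leq C\lambda^n$ and $|D^2\zeta_n|\leq C\lambda^n/\diam P$. Moreover $\sum_P(\diam P)^{2-\kappa}\leq C^n$. Here $C$ and $\kappa\in(0,1)$ do not depend on $n$.
\item[(c)] For the sign $+$, we have $\liminf_n\int_U|\nabla\zeta_n|^{p_+}\geq c|U|/s$, with $c>0$ depending only on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 -- One coated ellipse:}
Fix $\beta\in(-1,0)$ and use the conformal coordinate $w$ given by $x_1+ix_2=w+\beta/w$, for $|w|^2>|\beta|$. The circle $|w|^2=\tau$ is sent to the boundary of an ellipse $\mathcal E_\tau$ with semi-axes $\sqrt\tau\pm\beta/\sqrt\tau$ and area $\pi(\tau-\beta^2/\tau)$. For real $\alpha_1,\alpha_2$, define
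\[
K\zeta+i\psi=\alpha_1w+\alpha_2/w.
\]
The Cauchy--Riemann equations give $K\nabla\zeta=\nabla^\perp\psi$. On $\partial\mathcal E_\tau$ we have $\zeta=E(\tau)x_1$ and $\psi=J(\tau)x_2$, where
\[
E(\tau)=\frac{\alpha_1\tau+\alpha_2}{K(\tau+\beta)},\qquad J(\tau)=\frac{\alpha_1\tau-\alpha_2}{\tau-\beta}.
\]
Any state $(E,J)$ equals $(E(1),J(1))$ for a unique $(\alpha_1,\alpha_2)$. So, without changing its boundary values, a pair in state $(E,J)$ on $\mathcal E_1$ can be replaced by the above solution in the \emph{coating} $\mathcal E_1\setminus\overline{\mathcal E_\tau}$ and by a pair in state $(E(\tau),J(\tau))$ in the \emph{core} $\mathcal E_\tau$.

Define $\ell$ by $|\mathcal E_\tau|=e^{-\ell}|\mathcal E_1|$, and let $T_\ell$ be the linear map from the outer state to the core state. At $\tau=1$ we have
\[
E'=-\frac{\alpha_2-\alpha_1\beta}{K(1+\beta)^2},\qquad J'=\frac{\alpha_2-\alpha_1\beta}{(1-\beta)^2},\qquad\ell'=-\frac{1+\beta^2}{1-\beta^2},
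\]
and $2(\alpha_2-\alpha_1\beta)=(1-\beta^2)(KE-J)$. Therefore
\begin{equation}\label{eq:transfer}
T_\ell=I+\ell\begin{pmatrix}\theta&-\theta/K\\-(1-\theta)K&1-\theta\end{pmatrix}+O(\ell^2),\qquad\theta=\frac{(1-\beta)^2}{2(1+\beta^2)}\in(0,1).
\end{equation}
Note that $\theta\to1$ as $\beta\to-1$.

The pair $(x_1,x_2)\mapsto(\psi(x_2,x_1),\zeta(x_2,x_1))$ gives a second coated ellipse, which we call \emph{transposed}. Its coating satisfies the equation with $1/K$ in place of $K$, and its map from outer state to core state is $ST_\ell S$.

\medskip\noindent
\textbf{Step 2 -- Choice of the parameters:}
The matrix $S$ has simple eigenvalues $\pm1$, with eigenvectors $(1,\pm1)$. For small $\ell$, the matrix $ST_\ell$ thus has a real eigenvalue $\pm\lambda$ and an eigenvector $\xi=(1,\pm m)$, with $m\to1$ as $\ell\to0$. First-order perturbation theory and \eqref{eq:transfer} give
\[
\lambda=1+\frac\ell2\Big(1\mp\Big(\frac\theta K+(1-\theta)K\Big)\Big)+O(\ell^2).
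\]
Since $1/p_\pm=(1\mp1/K)/2$, we obtain \eqref{eq:rate} by taking $\beta$ close to $-1$ and then $\ell$ small. The first ellipse turns the state $\xi$ into $\pm\lambda S\xi$, and the transposed one turns $S\xi$ into $\pm\lambda\xi$.

\medskip\noindent
\textbf{Step 3 -- Iteration:}
By Lemma \ref{lem:packing} in the appendix, we can fill $U$, up to a null set, with disjoint homothetic copies of $\mathcal E_1$. Make the replacement in each of them. Then fill each core with transposed ellipses and make the replacement again, and continue alternately for $n$ generations. Let $U_n$ be the union of the last cores.

At each generation the modifications have disjoint supports, zero boundary values and a common Lipschitz constant, so the new pair is Lipschitz. Property (a) follows. For (b), the pieces are the coatings of all generations and the last cores, and the derivative bounds follow by scaling. We fix one packing for $U$ and one for each of the two shapes of core, and take $\kappa$ small enough for all three. The sum of $(\diam P)^{2-\kappa}$ then grows by at most a constant factor at each generation.

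For (c), the divergence theorem and \eqref{eq:transfer} show that the average of $\partial_2\psi$ over the coating in Step 1 is
\[
\frac{J-e^{-\ell}J(\tau)}{1-e^{-\ell}}=\theta J+(1-\theta)KE+O(\ell).
\]
For $(E,J)=(1,m)$ and small $\ell$, this is at least $1/2$. Hence, for even $j$, the average of $\partial_1\zeta_n$ over a coating of generation $j+1\leq n$ is at least $\lambda^j/(2K)$. These coatings have total area $(1-e^{-\ell})e^{-j\ell}|U|$. With $p=p_+$, \eqref{eq:rate} gives $\lambda^pe^{-\ell}\geq e^{-ps\ell}$. By Jensen's inequality,
\[
\liminf_n\int_U|\nabla\zeta_n|^p\geq\frac{|U|(1-e^{-\ell})}{(2K)^p}\sum_{j\text{ even}}e^{-jps\ell}\geq\frac{|U|}{4p(2K)^ps}.\qedhere
\]
\end{proof}

\subsection{Proof of the second parts of Theorems \ref{thm:main} and \ref{thm:random}}

Let $\rho:Q\to[1/K,K]$ be measurable, and let $F$ be a smooth vector field with compact support in the interior of $Q$. Write $L_\rho F=\nabla u$, where $u\in H^1(Q)$ solves
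\[
\int_Q\rho\nabla u\cdot\nabla\zeta=\int_QF\cdot\nabla\zeta\qquad\text{for all }\zeta\in H^1(Q).
\]
The operator $L_\rho$ is symmetric, since $\int F'\cdot L_\rho F=\int\rho\,L_\rho F'\cdot L_\rho F$.

\medskip\noindent
\textbf{Step 1 -- The linear problem:}
Fix a smooth function $\zeta_0$ with compact support in the interior of $Q$, equal to $x_1$ on a disc $U$, and put $F_0=\nabla\zeta_0$. We claim that
\begin{equation}\label{eq:unbounded}
\sup_\rho\|L_\rho F_0\|_{p_+}=\infty.
\end{equation}
Apply Lemma \ref{lem:coating} with the sign $+$ and $\psi_0=mx_2$. Extend $\rho_n$ by $m$ outside $U$. On $U_n$, let it be the ratio $J/E\in\{m,1/m\}$ of the state there. Then, almost everywhere on $Q$,
\[
\rho_n\nabla\zeta_n=mF_0+\nabla^\perp(\psi_n-\psi_0).
\]
As $\psi_n-\psi_0$ vanishes on $\partial Q$, this means that $L_{\rho_n}F_0=\nabla\zeta_n/m$. Property (c), with $s\to0$, proves \eqref{eq:unbounded}.

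\medskip\noindent
\textbf{Step 2 -- Small perturbations of $\rho$:}
For small $t\neq0$, the density $\mu^t=\rho-t\dv F$ is at least $1/(2K)$. The linear interpolation from $\rho$ to $\mu^t$ solves the continuity equation with flux $tF$. Hence, for every $r\in[1,\infty)$,
\begin{equation}\label{eq:BB}
W_r(\rho,\mu^t)\leq2K|t|\,\|F\|_r.
\end{equation}
This is \cite[Theorem 8.3.1]{AGS} for $r>1$, and Kantorovich duality for $r=1$.

Let $\pi^t$ be the Brenier plan from $\rho$ to $\mu^t$, with displacement $\nabla u_t$. By \eqref{eq:BB} with $r=2$, the fields $\nabla u_t/t$ are bounded in $L^2$. For smooth $\zeta$, Taylor's formula gives
\[
t\int F\cdot\nabla\zeta=\int\big(\zeta(x+\nabla u_t)-\zeta(x)\big)\rho\dd x=\int\rho\nabla u_t\cdot\nabla\zeta+O(t^2).
\]
So $\nabla u_t/t$ converges weakly in $L^2$ to $L_\rho F$ as $t\to0$. By lower semicontinuity,
\begin{equation}\label{eq:liminf}
\liminf_{t\to0}|t|^{-p}\cost_p(\pi^t)\geq K^{-1}\|L_\rho F\|_p^p.
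\end{equation}

\medskip\noindent
\textbf{Step 3 -- Conclusion:}
Suppose that the inequality of Theorem \ref{thm:main} holds for some $p$, with $\nu=\rho$. By \eqref{eq:BB} and \eqref{eq:liminf}, we have $\|L_\rho F\|_p\leq C\|F\|_p$ for all $\rho$ and $F$. By symmetry, the same holds for the conjugate exponent $q\in(1,\infty]$. If $p\notin(p_-,p_+)$, one of $p$ and $q$ is at least $p_+$, and this contradicts \eqref{eq:unbounded}. This proves Theorem \ref{thm:main}.

For Theorem \ref{thm:random}, take $Q=[0,1]^2$, $F=F_0$ and $h=\dv F_0$. Let $\mu_N$ have density $\mu^t(x/\sqrt N)$, where $t=\pm N^{-1/2}$ with a fair random sign. Then $\overline\mu_N=\E[\mu_N]$ has density $\rho(x/\sqrt N)$, so (H2) holds. Hypothesis (H1) holds with $g(y)=\|h\|_\infty\sqrt{y/N}$, for which $G\leq1+4\|h\|_\infty$. By scaling and \eqref{eq:liminf},
\[
\liminf_{N\to\infty}\frac{\E[\cost_p(\pi_N)]}{N}\geq K^{-1}\|L_\rho F_0\|_p^p.
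\]
For $p\geq p_+$, the right-hand side is unbounded in $\rho$, while the bound on $G$ does not depend on $\rho$. This proves Theorem \ref{thm:random}.

\subsection{Proof of the second part of Theorem \ref{thm:DPP}}

We first build a smooth test function which is far from constant, and which almost solves the homogeneous Neumann problem when the error is measured in $L^q$. Testing the transport against it will detect the fluctuations caused by the deleted points.

\begin{proposition}\label{prop:test}
Let $1<q<p_-$. There are $R,C>0$ and a disc $D\subset Q$ such that, for every small $\delta>0$, there exist a measurable $\rho:Q\to[1/K,K]$, a function $\zeta\in C^\infty(Q)$ and a Lipschitz function $\psi$ vanishing on $\partial Q$, with
\[
\|\rho\nabla\zeta-\nabla^\perp\psi\|_{L^q(Q)}\leq\delta,\qquad\|D^2\zeta\|_\infty\leq C\delta^{-R},\qquad\nabla\zeta=(0,1)\text{ on }D.
\]
\end{proposition}

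\begin{proof}
Take Lemma \ref{lem:coating} with the sign $-$ and with $s<1/q-1/p_-$. Then $\vartheta:=\lambda^qe^{-\ell}<1$.

Center $Q$ at the origin. Its diagonals cut the plane into four sectors. Let $\zeta_0$ be equal to $x_1$, $-x_2$, $-x_1$ and $x_2$ on the bottom, right, top and left sectors respectively. This function is continuous. On $Q$, let $\psi_0=-m\dist(x,\partial Q)$. On the left and right triangles of $Q$ we have $m\nabla\zeta_0=\nabla^\perp\psi_0$. On the bottom and top triangles the pair is in the states $\xi$ and $-\xi$.

Apply the lemma in the bottom triangle, and to $(-\zeta_0,-\psi_0)$ in the top one. Extend $\rho_n$ by $m$ on the two other triangles and by $1$ on the last cores. By property (a),
\[
\|\rho_n\nabla\zeta_n-\nabla^\perp\psi_n\|_{L^q(Q)}^q\leq C\lambda^{nq}e^{-n\ell}=C\vartheta^n.
\]
Let $\zeta$ be the convolution of $\zeta_n$ with a smooth probability density supported in the disc of radius $r$. Then $\|D^2\zeta\|_\infty\leq C\lambda^n/r$.

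Consider a piece $P$ of diameter $d_P$, where we count the left and right triangles among the pieces. The points of $P$ within distance $r$ of $\partial P$ have area at most $Cd_P^2\min(1,r/d_P)$, and at these points $|\nabla\zeta-\nabla\zeta_n|\leq C\lambda^n$. At the other points of $P$, property (b) gives $|\nabla\zeta-\nabla\zeta_n|\leq C\lambda^n\min(1,r/d_P)$. Therefore
\[
\|\nabla\zeta-\nabla\zeta_n\|_{L^q(Q)}^q\leq C\lambda^{nq}\sum_Pd_P^2\min(1,r/d_P)\leq C\lambda^{nq}r^\kappa\sum_Pd_P^{2-\kappa}\leq C_1^nr^\kappa
\]
for some $C_1>1$. Choose $r=(\vartheta/C_1)^{n/\kappa}$. The error $\|\rho_n\nabla\zeta-\nabla^\perp\psi_n\|_q^q$ is then at most $C\vartheta^n$, while $\|D^2\zeta\|_\infty$ grows at most exponentially in $n$. Take the least $n$ for which $C\vartheta^n\leq\delta^q$, and let $D$ be a disc whose closure lies in the open left triangle.
\end{proof}

\noindent
\textbf{Step 1 -- The point process:}
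Let $p>p_+$, so that $1<q<p_-$, and let $Q=[0,1]^2$. With $R$ as in Proposition \ref{prop:test}, put
\[
\varepsilon=\frac1{4R+4},\qquad\delta=N^{-\varepsilon},\qquad L=\sqrt N.
\]
Take $\rho,\zeta,\psi$ from that proposition, and subtract a constant from $\zeta$ so that $\int\zeta\rho=0$. On $Q_N$, define
\[
\rho_N(x)=\sqrt{aA}\,\rho(x/L),\qquad\zeta_N(x)=L\zeta(x/L),\qquad\psi_N(x)=\sqrt{aA}\,L\psi(x/L).
\]
From now on, constants depend only on $p$, $a$ and $A$. We have $a\leq\rho_N\leq A$ and
\begin{equation}\label{eq:scaled}
\|\rho_N\nabla\zeta_N-\nabla^\perp\psi_N\|_{L^q(Q_N)}\leq C\delta N^{1/q},\qquad\|D^2\zeta_N\|_\infty\leq CN^{-1/4}.
\end{equation}

Let $\mathfrak m=\int\rho_N$, $n=\lceil(1+\delta)\sqrt{\mathfrak m}\,\rceil$ and $\omega=\mathfrak m/n^2$. For large $N$ we have $\omega\geq1/2$ and $c\delta\leq1-\omega\leq C\delta$. Cut $Q_N$ into $n$ vertical strips of equal $\rho_N$-mass, and cut each strip horizontally into $n$ rectangles of equal $\rho_N$-mass. These cells $V_i$ have mass $\omega$, and their side lengths lie between two positive constants.

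Let $x_i$ have law $\omega^{-1}\rho_N1_{V_i}$ and let $b_i$ be Bernoulli with parameter $\omega$, all these variables being independent. Define
\[
\mu_N=\sum_ib_i\delta_{x_i}.
\]
Its correlation functions equal $\prod_j\rho_N(y_j)$ when the points $y_j$ lie in distinct cells, and vanish otherwise. It is thus determinantal, with the Hermitian kernel
\[
(x,y)\mapsto\sqrt{\rho_N(x)\rho_N(y)}\sum_i1_{V_i}(x)1_{V_i}(y),
\]
and its mean is $\rho_N$.

A square $B\subset Q_N$ of side $r\in[1,L]$ contains at most $Cr^2$ cells, and its boundary meets at most $Cr$ cells. By independence,
\[
\Var(\mu_N(B))\leq C(\delta r^2+r)\leq Cr^{2-2\varepsilon}.
\]
So (H2) and \eqref{eq:III} hold. As recalled in Section \ref{sec:background}, all the Wasserstein costs of $\mu_N$ are then $O(N)$ in expectation.

\medskip\noindent
\textbf{Step 2 -- A linear statistic with large fluctuations:}
Let
\[
\Delta=\int\zeta_N\dd(\mu_N-\overline\mu_N)=\sum_ib_i\zeta_N(x_i),
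\]
which has mean zero. Since $\nabla\zeta=(0,1)$ on $D$, there is a disc of fixed radius in $D$ on which $\zeta$ has constant sign and $|\zeta|\geq c$. Let $\mathcal I$ index the cells contained in the dilate of this disc by $L$. Then $\#\mathcal I\geq cN$, and $c_i=\E[\zeta_N(x_i)]$ satisfies $|c_i|\geq cL$ for $i\in\mathcal I$.

Condition on $(b_i)_{i\in\mathcal I}$, and apply the inequalities of Jensen and of Marcinkiewicz--Zygmund:
\[
\E|\Delta|\geq\E\Big|\sum_{i\in\mathcal I}c_i(b_i-\omega)\Big|\geq c\,\E\Big[\Big(\sum_{i\in\mathcal I}c_i^2(b_i-\omega)^2\Big)^{1/2}\Big]\geq cL\,\E[\sqrt H].
\]
Here $H$ is the number of $i\in\mathcal I$ with $b_i=0$. It is binomial, and its mean is at least $cN\delta$, which tends to infinity. Hence
\begin{equation}\label{eq:signal}
\E|\Delta|\geq cN\delta^{1/2}.
\end{equation}

\medskip\noindent
\textbf{Step 3 -- Testing the Brenier plan:}
Write $\overline\mu_N=\alpha\rho_N$, where $\alpha=M_N/\mathfrak m\leq1/\omega\leq2$. If $\alpha>0$, let $\nabla u$ be the displacement of $\pi_N$. Taylor's formula gives
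\[
|\Delta|\leq\alpha\Big|\int_{Q_N}\rho_N\nabla\zeta_N\cdot\nabla u\Big|+\frac12\|D^2\zeta_N\|_\infty W_2^2(\mu_N,\overline\mu_N).
\]
Since $\psi_N$ vanishes on $\partial Q_N$, we have $\int_{Q_N}\nabla^\perp\psi_N\cdot\nabla u=0$. We may therefore replace $\rho_N\nabla\zeta_N$ by $\rho_N\nabla\zeta_N-\nabla^\perp\psi_N$ in the integral. Also $\alpha a\|\nabla u\|_p^p\leq\cost_p(\pi_N)$. H\"older's inequality and \eqref{eq:scaled} give
\[
|\Delta|\leq C\delta N^{1/q}\cost_p(\pi_N)^{1/p}+CN^{-1/4}W_2^2(\mu_N,\overline\mu_N),
\]
which also holds when $\alpha=0$. Take expectations, and use \eqref{eq:signal} and $\E[W_2^2(\mu_N,\overline\mu_N)]\leq CN$:
\[
cN\delta^{1/2}\leq C\delta N^{1/q}\,\E[\cost_p(\pi_N)]^{1/p}+CN^{3/4}.
\]
Because $\varepsilon<1/4$, the last term is negligible for large $N$. We conclude that
\[
\E[\cost_p(\pi_N)]\geq cN\delta^{-p/2}=cN^{1+p\varepsilon/2}.
\]
This proves Theorem \ref{thm:DPP}.

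\section{Appendix: A packing lemma}

\begin{lemma}\label{lem:packing}
Let $U\subset\R^2$ be bounded, open and convex, and let $\mathcal E$ be an open ellipse. There are disjoint homothetic copies $\mathcal E_i\subset U$ of $\mathcal E$ which cover almost all of $U$ and satisfy $\sum_i(\diam\mathcal E_i)^{2-\kappa}<\infty$ for all small $\kappa>0$.
\end{lemma}

\begin{proof}
After an affine change of variables, $\mathcal E$ is a disc. Up to a null set, $U$ is the disjoint union of the maximal open dyadic squares that it contains. Only $O(2^j)$ of them have side $2^{-j}$, because their parents meet $\partial U$. Their sides $r_i$ thus satisfy $\sum r_i^{2-\kappa}<\infty$ for $\kappa<1$, and it is enough to treat the unit square.

Remove from the unit square its closed inscribed disc, and decompose the remainder into maximal dyadic squares in the same way. The corresponding sum $\Sigma(\kappa)=\sum r_i^{2-\kappa}$ is finite for $\kappa<1$ and tends to $1-\pi/4$ as $\kappa\to0$. Hence $\Sigma(\kappa)<1$ for small $\kappa$. Repeat the construction in each of these squares, indefinitely. After $j$ rounds the uncovered area is $(1-\pi/4)^j$, and the sum of $\diam^{2-\kappa}$ over all the discs is $\sum_{j\geq0}\Sigma(\kappa)^j<\infty$.
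\end{proof}

\end{document}
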